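\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\G}{\mathsf{G}}

\title{Real zeros of posteriors for partially observed\\ branching processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the posterior distribution of the initial population of a branching
process whose generations are hidden, or are seen through noise. For binary
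branching, and for a class of offspring distributions which contains the
classical ones, we prove that the likelihood is a multiplier sequence of
P\'olya and Schur, whatever the data. Under a Poisson prior, the posterior is
therefore exactly that of a sum of independent Bernoulli and Poisson variables.
With at most three children, this holds if and only if $4p_2^2\ge9p_1p_3$.
Under Jeffreys' prior the exact decomposition can fail, but a Gaussian
approximation holds with a universal constant.
\end{abstract}

\section{Introduction}

This paper deals with the exact form of the information that a branching
process carries about its initial population. Our basic example is the binary
Galton-Watson process $(X_n)_{n\ge0}$, in which every individual has one child
with probability $1-u$ and two children with probability $u$, where $0<u<1$.
This is the usual model of the polymerase chain reaction, and $X_0$ is the
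number of molecules that one wants to measure.

Following Lalam and Jacob (2007), Piau (2008) assumes that $X_0$ is Poisson
with parameter $\Lambda$, puts Jeffreys' prior on $\Lambda$ and on the
offspring parameter $U$, and supposes that $X_1,\ldots,X_n$ are observed. He
shows that the posterior of $U$ concentrates at the true value $u$ as $n$
grows, and that the posterior of $X_0$ converges to the distribution with
weights proportional to
\begin{equation}\label{e.piau}
\binom{2y}{y}\binom{y}{x-y}\,r^y,\qquad\mbox{where}\quad x=X_1,\quad
r=\frac{(1-u)^2}{4u}.
\end{equation}
He then proves a central limit theorem for this distribution when $x$ is large.

There is an exact structure behind this limit theorem. The generating function
which Piau uses is that of the Legendre polynomials, up to a change of
variables. As a consequence, \eqref{e.piau} is the distribution of
$\lceil x/2\rceil$ plus a sum of independent Bernoulli variables with means
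$r/(r+\xi^2)$, where $\xi$ runs through the positive zeros of the Legendre
polynomial of degree $x$.

This computation requires the exact value of $X_1$. In an actual reaction the
first cycles are below the detection threshold and the later ones are measured
with errors. Lalam (2007) accordingly uses a hidden Markov model. Chigansky,
Jagers and Klebaner (2018) show that, in a model with saturation, the visible
part of the reaction depends on $X_0$ only through the martingale limit $W$ of
the binary process. In both cases no explicit formula for the likelihood is
available. We ask whether a decomposition into independent Bernoulli variables
survives.

We show that it does under every Poisson prior, for any number of hidden
generations, for the usual kinds of noise, and for the observation of $W$. The
reason is that one generation of branching, read backwards, preserves a class
of entire functions with only real zeros. Under Jeffreys' prior, five
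generations can destroy the decomposition. Its consequence for Gaussian
approximation remains valid, in a form that does not involve any limit.

The use of real zeros in probability is surveyed by Pitman (1997). Our main
step concerns the linear operator which sends $t^n$ to the coefficient of
$z^n/n!$ in $\e^{tf(z)}$. Brenti (1989, theorems 2.4.2 and 2.4.3) proved that
this operator preserves real nonpositive zeros when $f(z)=\e^z-1$ and when
$f(z)=-\log(1-z)$, and Mao and Wang (2026) treat products of these and related
transformations. When $f$ is quadratic the images of the monomials are rescaled
Hermite polynomials, and Fisk (2006) collects many transformations involving
such classical families. For a general $f$, the closest result we know is due
to Chen, Fu and Ruan (2025, corollary 4.4): if $f'$ generates a P\'olya
frequency sequence, the image of each \emph{monomial} has only real zeros. In
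our terms, this covers one generation, observed exactly. It does not cover two
binary generations, since $(f\circ f)'$ then has nonreal zeros. We prove, under
a weaker hypothesis, that the operator preserves real nonpositive zeros, and
this statement can be iterated.

The form of our hypothesis, and the use of interlacing families in an
induction, are inspired by Br\"and\'en and Saud Maia Leite (2024), who study
the coefficients of $1/(1-tf(z))$. The classification of Borcea and Br\"and\'en
(2009) does not settle our problem, because our operators need not preserve real
zeros of arbitrary sign. Br\"and\'en (2026) reduces the preservation of
nonpositive zeros by any operator to the test polynomials $t^j(t+r)^k$, but we
do not need this reduction.

\section{Results}

We write $\PP_y$ and $\EE_y$ for the process started from $X_0=y$. Let $\cN$
denote the set of nonzero polynomials with nonnegative coefficients and only
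real zeros. Positive constants belong to $\cN$. A distribution with finite
support is that of a sum of independent Bernoulli variables if and only if its
generating function is in $\cN$.

\begin{definition}[Multiplier sequences]
A sequence $\ell=(\ell(y))_{y\ge0}$ of nonnegative numbers is a multiplier
sequence if $\sum_y\ell(y)c_yt^y$ is in $\cN\cup\{0\}$ whenever $\sum_yc_yt^y$
is in $\cN$. The set of these sequences is denoted by $\cM$.
\end{definition}

The set $\cM$ is closed under products and pointwise limits. The theorem of
P\'olya and Schur (1914) states that $\ell$ is in $\cM$ if and only if
\begin{equation}\label{e.ps}
\Phi_\ell(t):=\sum_{y\ge0}\ell(y)\frac{t^y}{y!}
=C\,t^N\e^{\gamma t}\prod_i(1+a_it),
\end{equation}
for some integer $N\ge0$ and some nonnegative $C$, $\gamma$ and $a_i$ with
$\sum_ia_i$ finite.

Suppose that we make one measurement of each generation $1\le k\le n$, and that
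the measurements are conditionally independent given the process. Let
$\ell_k(x)$ be the probability, or the density, of the $k$th measured value
when $X_k=x$. The likelihood of the initial population is
\begin{equation}\label{e.lik}
\ell(y)=\EE_y\big(\ell_1(X_1)\cdots\ell_n(X_n)\big).
\end{equation}
For each of the following measurements, and for every measured value, $\ell_k$
is a bounded multiplier sequence, see section~\ref{s.rem}:
\begin{itemize}
\item no measurement at all, or the exact value of $X_k$;
\item a binomial subsample of $X_k$;
\item a Poisson count with mean $aX_k+b$, where $a,b\ge0$;
\item $aX_k+b$ plus an independent Gaussian error.
\end{itemize}

\begin{definition}[Offspring distributions]
An offspring distribution $(p_j)_{j\ge0}$ with generating function $f$ belongs
to the class $\cE$ if there exists $c\ge0$ such that
\begin{equation}\label{e.class}
c+zf'(z)=C\,z^N\e^{\gamma z}\prod_i\frac{1+\alpha_iz}{1-\beta_iz},
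\end{equation}
for some integer $N\ge0$ and some nonnegative $C$, $\gamma$, $\alpha_i$ and
$\beta_i$ with $\sum_i(\alpha_i+\beta_i)$ finite.
\end{definition}

Condition \eqref{e.class} says that $(c,p_1,2p_2,3p_3,\ldots)$ is a P\'olya
frequency sequence, see Karlin (1968, chapter 8). Already with $c=0$, the class
$\cE$ contains every distribution on $\{0,1,2\}$, and the binomial, Poisson,
linear fractional and logarithmic distributions.

Here is our main result.

\begin{theorem}[Likelihoods]\label{t.lik}
(1) Assume that the offspring distribution of each generation is in $\cE$;
these distributions may differ from one generation to the next. If
$\ell_1,\ldots,\ell_n$ are bounded multiplier sequences, then the likelihood
\eqref{e.lik} is a multiplier sequence.

(2) For the binary process, let $\omega_y$ be the continuous density on
$]0,+\infty[$ of $W=\lim X_n/(1+u)^n$ under $\PP_y$, with $\omega_0=0$. Then,
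for every $w>0$, the likelihood $y\mapsto\omega_y(w)$ is a multiplier sequence.
\end{theorem}

Under the Poisson prior with mean $\lambda$, the posterior generating function
of $X_0$ is $\Phi_\ell(\lambda t)/\Phi_\ell(\lambda)$. Hence \eqref{e.ps}
yields the following description.

\begin{corollary}[Poisson priors]\label{c.poisson}
In both cases of theorem~\ref{t.lik}, if the likelihood is not identically zero
and the prior of $X_0$ is Poisson with mean $\lambda>0$, then the posterior of
$X_0$ is the distribution of
$$
N+Y+\sum_iY_i,
$$
where the summands are independent, $Y$ is Poisson with mean $\gamma\lambda$,
$Y_i$ is Bernoulli with mean $a_i\lambda/(1+a_i\lambda)$, and $N$, $\gamma$ and
$(a_i)$ do not depend on $\lambda$.
\end{corollary}

Theorem~\ref{t.lik} rests on a statement about polynomials.

\begin{theorem}[Preservation of real zeros]\label{t.op}
Let $f$ be a formal power series which satisfies $f(0)=0$ and \eqref{e.class}.
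Define a linear operator $T$ on polynomials by
$$
\sum_{n\ge0}T(t^n)\frac{z^n}{n!}=\e^{tf(z)}.
$$
Then $T$ maps $\cN$ into $\cN\cup\{0\}$.
\end{theorem}

Thanks to the free constant $c$, the hypothesis is optimal in the first case
where it is a restriction.

\begin{theorem}[At most three children]\label{t.three}
Consider an offspring distribution on $\{0,1,2,3\}$. If $4p_2^2\ge9p_1p_3$, it
belongs to $\cE$. If $4p_2^2<9p_1p_3$, then, for every large enough $x$, the
likelihood $y\mapsto\PP_y(X_1=x)$ is not a multiplier sequence.
\end{theorem}

We turn to Jeffreys' prior, under which $X_0$ is Poisson with parameter
$\Lambda$ and $\Lambda$ has the improper distribution
$\dd\lambda/\sqrt\lambda$. The prior weight of $X_0=y$ is then proportional to
$$
d(y)=4^{-y}\binom{2y}{y}.
$$
The likelihood of $\Lambda$ is $L(\lambda)=\e^{-\lambda}\Phi_\ell(\lambda)$,
which is log-concave when $\ell$ is in $\cM$. Let $\G(a,b)$ be the Gaussian
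distribution with mean $a$ and variance $b$, and let $\|\mu-\nu\|$ be the
supremum distance between the distribution functions of $\mu$ and $\nu$.

\begin{theorem}[Gaussian approximation for arbitrary data]\label{t.gauss}
There exists a universal constant $K$ with the following property. Let the
likelihood $\ell$ be a nonzero multiplier sequence, assume that $L$ is maximal
at $\hat\lambda>0$, and set
$$
I=-\hat\lambda^2(\log L)''(\hat\lambda),\qquad V=\hat\lambda-I.
$$
Then $I$ and $V$ are nonnegative. If both are positive, the posterior $\mu$ of
$X_0$ under Jeffreys' prior is proper and
$$
\big\|\mu-\G(\hat\lambda,\hat\lambda V/I)\big\|
\le K\left(\frac1{\sqrt I}+\frac1{\sqrt V}\right).
$$
\end{theorem}

The quantity $I$ is the observed Fisher information for $\log\Lambda$. Thus the
error bound can be computed from the data, in all the situations of
theorem~\ref{t.lik}.

Finally, we come back to the setting of Piau (2008), where the parameter $U$ of
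the binary process is unknown as well, with prior density proportional to
$$
\pi_n(u)=\sqrt{\frac{(1+u)^n-1}{u^2(1-u)}},
$$
but we start the observations at generation $m\ge1$. For every integer $x\ge1$,
let $\mu_m(u,x)$ be the distribution with weights proportional to
$d(y)\,\PP_y(X_m=x)$, for the binary process with parameter $u$. When $m=1$,
this is \eqref{e.piau}.

\begin{theorem}[Hidden generations]\label{t.hidden}
(1) Let $(x_n)_{n\ge m}$ be positive integers such that
$x_n\le x_{n+1}\le2x_n$ and $x_n/(x_m+\cdots+x_{n-1})$ converges to $u$ in
$]0,1[$. Then the posterior of $(X_0,U)$ given $X_m=x_m,\ldots,X_n=x_n$
converges to $\mu_m(u,x_m)\otimes\delta_u$.

(2) For every $u$ in $]0,1[$ there exists $K(u)$ such that, for every $m\ge1$
and $x\ge1$,
$$
\big\|\mu_m(u,x)-\G(w,w\sigma_m^2)\big\|\le\frac{K(u)}{\sqrt w},
$$
where
$$
w=\frac{x}{(1+u)^m},\qquad
\sigma_m^2=\frac{1-u}{1+u}\left(1-\frac1{(1+u)^m}\right).
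$$

(3) For every $u$ and $x$, $\mu_1(u,x)$ is the distribution of a sum of
independent Bernoulli variables. There exists $u_0>0$ such that, if $u<u_0$ and
$m\ge5$, this fails for $\mu_m(u,x)$ for every large enough $x$.
\end{theorem}

Part (1) is a direct extension of Piau's theorem on limit posteriors. Part (2)
contains his central limit theorem when $m=1$, and adds a rate which is uniform
in the number of hidden generations.

Theorems~\ref{t.op} and~\ref{t.lik} are proved in section~\ref{s.lik}.
Section~\ref{s.gauss} contains the proofs of theorem~\ref{t.gauss} and of the
first two parts of theorem~\ref{t.hidden}. Section~\ref{s.nonreal} deals with
theorem~\ref{t.three} and with the last part of theorem~\ref{t.hidden}.

\section{Likelihoods}\label{s.lik}

\subsection{Preliminaries}

For $p$ in $\cN$ of degree $n$, let $0\le r_1(p)\le\cdots\le r_n(p)$ be the
absolute values of its zeros, and set $r_i(p)=+\infty$ for $i>n$. For $p$ and
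$q$ in $\cN$, we write
\begin{align*}
p\lhd q&\quad\mbox{if}\quad r_i(p)\le r_i(q)\ \mbox{for every}\ i\ge1,\\
p\prec q&\quad\mbox{if}\quad r_i(p)\le r_i(q)\le r_{i+1}(p)\
\mbox{for every}\ i\ge1.
\end{align*}
Each notation includes the assertion that $p$ and $q$ are in $\cN$, and neither
is affected by positive factors. The relation $\lhd$ is transitive. The
interlacing relation $\prec$ is not, but
\begin{equation}\label{e.order}
p\prec q\quad\Longleftrightarrow\quad tq\lhd p\lhd q.
\end{equation}
We use four standard facts.
\begin{itemize}
\item[(a)] Let $p$ be in $\cN$. Then $p\prec q$ if and only if $q$ is a nonzero
combination, with nonnegative coefficients, of $p$ and of the polynomials
$p/(t+r_i(p))$ for $i\le\deg p$.
\item[(b)] $p\prec q$ if and only if $tq\prec p$.
\item[(c)] If $p\prec q_1$ and $p\prec q_2$, then $p\prec q_1+q_2$. If
$p_1\prec q$ and $p_2\prec q$, then $p_1+p_2\prec q$.
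\item[(d)] If $p_0\lhd p_1\lhd\cdots\lhd p_k$ and $p_0\prec p_k$, then
$p_i\prec p_j$ for every $i\le j$.
\end{itemize}
Fact (a) is the usual description of interlacing by the signs in the partial
fraction expansion of $q/p$, see Fisk (2006, chapter 1). Fact (b) follows from
\eqref{e.order}, and (c) follows from (a) and (b). For (d), note that
$tp_j\lhd tp_k\lhd p_0\lhd p_i\lhd p_j$.

Fix a formal power series $f$ with $f(0)=0$. For every formal power series $g$
and every polynomial $q$, define the polynomial
$$
T_gq\,(t)=q(\partial_z)\big[g(z)\e^{tf(z)}\big]\Big|_{z=0}.
$$
This is bilinear in $(g,q)$, and $T_1=T$. The product rule yields
\begin{equation}\label{e.rules}
T_{zg}\,q=T_g(q'),\qquad\quad T_g(tq)=t\,T_{gf'}\,q+T_{g'}\,q.
\end{equation}

\subsection{Proof of theorem \ref{t.op}}

Assume first that
\begin{equation}\label{e.finite}
F(z):=1+zf'(z)=\phi_1(z)\cdots\phi_k(z),\qquad k\ge1,
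\end{equation}
where each factor $\phi_j$ is either linear, $\phi_j=1+\alpha_jz$, or
geometric, $\phi_j=1/(1-\alpha_jz)$, with $\alpha_j>0$. A geometric factor
$\phi$ with parameter $\alpha$ satisfies
\begin{equation}\label{e.geom}
\phi=1+\alpha z\phi,\qquad\phi'=\alpha\phi^2.
\end{equation}
Let $\cG$ be the set of finite products of geometric factors of $F$, with
repetitions allowed, including the empty product $1$. Let $\cV$ consist of $1$,
$f'$ and the geometric factors of $F$.

The idea is as follows. Since $T(tq)=t\,T_{f'}q$, we need $Tq$ and $T_{f'}q$ to
interlace. Each factor of $F$ moves the zeros of $Tq$ to the left. On the other
hand $T_Fq=Tq+T_{f'}(q')$, and $q'$ has a smaller degree than $q$, so the
induction hypothesis shows that all the factors together move each zero no
further than the next one. Since $f'$ is a positive combination of partial
products of $F$, the interlacing follows. The set $\cG$ is needed because
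geometric factors, unlike linear ones, cannot be absorbed in $q$ without
leaving $\cN$.

\begin{lemma}\label{l.key}
Assume \eqref{e.finite}. For every $g$ in $\cG$, $v$ in $\cV$, $q$ in $\cN$ and
$r\ge0$,
$$
T_g\big((t+r)q\big)\prec T_{gv}\,q.
$$
\end{lemma}

\begin{proof}[Proof of lemma \ref{l.key}]
Let $n\ge0$ and assume that the lemma holds whenever $\deg q<n$. There is
nothing to assume when $n=0$.

\emph{Step 1: consequences of the induction hypothesis.}
Let $g$ be in $\cG$ and let $p$ be in $\cN$ with $\deg p\le n$. Then $T_gp$ is
in $\cN$: this is part of the hypothesis if $p$ is not constant, and $T_gp=p$
otherwise. Moreover, $T_gp\prec T_{gv}(p/(t+r_i(p)))$ for every $i\le\deg p$
and every $v$ in $\cV$. With $v=1$, facts (a) and (c) give
\begin{equation}\label{e.pres}
p\prec\tilde p\quad\Longrightarrow\quad T_gp\prec T_g\tilde p.
\end{equation}
Since $p'=\sum_ip/(t+r_i(p))$, fact (c) and \eqref{e.rules} also give, for
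every $\alpha>0$ and $v$ in $\cV$,
$$
T_gp\prec T_gp+\alpha T_{gv}(p')=T_{g(1+\alpha zv)}\,p.
$$
Each linear factor, each geometric factor and $F$ itself are of the form
$1+\alpha zv$ with $v$ in $\cV$. Hence
\begin{equation}\label{e.step}
T_gp\prec T_{g\phi_j}\,p\quad(1\le j\le k),\qquad T_gp\prec T_{gF}\,p.
\end{equation}

\emph{Step 2: partial products.}
From now on, $q$ is in $\cN$ and has degree $n$. Let
$F_j=\phi_1\cdots\phi_j$ and $F_0=1$. By \eqref{e.rules}, a linear factor
$1+\alpha z$ can be removed from the index of $T$ if one replaces $q$ by
$q+\alpha q'$, which is in $\cN$ by (a) and has degree $n$. Thus, for each $j$,
$$
T_{gF_{j-1}}\,q=T_{\tilde g}\,\tilde q,\qquad
T_{gF_j}\,q=T_{\tilde g\phi_j}\,\tilde q,
$$
for some $\tilde g$ in $\cG$ and some $\tilde q$ in $\cN$ of degree $n$. By
\eqref{e.step}, $T_{gF_{j-1}}q\lhd T_{gF_j}q$ for every $j$, and
$T_{gF_0}q\prec T_{gF_k}q$. Fact (d) yields
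$$
T_{gF_i}\,q\prec T_{gF_j}\,q,\qquad0\le i\le j\le k.
$$
Summing the differences $F_j-F_{j-1}$ and dividing by $z$, we obtain
$$
f'=\sum_{j=1}^k\alpha_jF_{j^*},
$$
where $j^*=j-1$ if $\phi_j$ is linear and $j^*=j$ if $\phi_j$ is geometric. By
(c), $T_gq\prec T_{gf'}q$. If $\phi_1$ is geometric, then $j^*\ge1$ for every
$j$, hence $T_{g\phi_1}q\prec T_{gf'}q$ as well. The factors can be listed in
any order. Together with \eqref{e.step}, this proves that
\begin{equation}\label{e.chain}
T_gq\prec T_{gv}\,q\prec T_{gf'}\,q
\qquad\mbox{for every $g$ in $\cG$ and $v$ in $\cV$.}
\end{equation}

\emph{Step 3: first half of the interlacing.}
Let $B=T_{gf'}q$. By \eqref{e.rules}, $T_g(tq)=tB+T_{g'}q$. By \eqref{e.geom},
$g'$ is a nonnegative combination of series $g\phi$ with $\phi$ geometric. We
have $tB\prec B$, and $T_{g\phi}q\prec B$ by \eqref{e.chain}. Hence
$T_g(tq)\prec B$ by (c). Using \eqref{e.order} and \eqref{e.chain}, we get
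\begin{equation}\label{e.low}
t\,T_{gv}\,q\lhd tB\lhd T_g(tq)
\qquad\mbox{for every $g$ in $\cG$ and $v$ in $\cV$.}
\end{equation}

\emph{Step 4: second half of the interlacing.}
We claim that, for every $g$ in $\cG$,
\begin{equation}\label{e.up}
T_g(tq)\lhd T_gq.
\end{equation}
For a given $g$, relations \eqref{e.chain}, \eqref{e.low} and \eqref{e.up} imply
\begin{equation}\label{e.both}
T_g(tq)\prec T_{gv}\,q\qquad\mbox{for every $v$ in $\cV$.}
\end{equation}
We prove \eqref{e.up} by induction on the number of factors of $g$. If $g=1$,
then $T_1(tq)=t\,T_{f'}q\lhd T_1q$ by \eqref{e.chain} and \eqref{e.order}.
Assume that \eqref{e.up} holds for $g$, and let $\phi$ be a geometric factor
with parameter $\alpha$. By \eqref{e.geom} and \eqref{e.rules},
$$
T_{g\phi}(tq)=T_g(tq)+\alpha\,T_{g\phi}\big((tq)'\big).
$$
Relation \eqref{e.both} gives $T_g(tq)\prec T_{g\phi}q$. Next, $(tq)'$ has
degree $n$, and $(tq)'\prec q$ by (a) and (b), hence \eqref{e.pres} gives
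$T_{g\phi}((tq)')\prec T_{g\phi}q$. By (c), $T_{g\phi}(tq)\prec T_{g\phi}q$,
which implies \eqref{e.up} for $g\phi$.

Thus \eqref{e.both} holds for every $g$ in $\cG$. Since also
$T_gq\prec T_{gv}q$, fact (c) yields $T_g(tq)+rT_gq\prec T_{gv}q$. This is the
lemma in degree $n$.
\end{proof}

Lemma~\ref{l.key} with $g=1$ proves theorem~\ref{t.op} under assumption
\eqref{e.finite}. In the general case we may assume that $f\ne0$. The right
hand side of \eqref{e.class} is the coefficientwise limit of
$$
F^{[j]}(z)=C\,(z+1/j)^N(1+\gamma z/j)^j
\prod_{i\le j}\frac{1+\alpha_iz}{1-\beta_iz}.
$$
Let $c_j=F^{[j]}(0)$, which is positive, and define $f^{[j]}$ by
$f^{[j]}(0)=0$ and $c_j+z(f^{[j]})'=F^{[j]}$. For large $j$, the series
$f^{[j]}/c_j$ satisfies \eqref{e.finite}. Multiplying it by $c_j$ only rescales
the variable of the image, hence the operator associated with $f^{[j]}$
preserves $\cN$. For each $p$ in $\cN$, the corresponding images have degree at
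most $\deg p$ and converge to $Tp$. By Hurwitz's theorem, $Tp$ is in
$\cN\cup\{0\}$. Theorem~\ref{t.op} is proved.

\subsection{Proof of theorem \ref{t.lik}}

Consider one generation, with offspring generating function $f$ in the class
$\cE$. For a bounded sequence $\ell$, let $P\ell(y)=\EE_y(\ell(X_1))$. We show
that $P\ell$ is in $\cM$ when $\ell$ is.

If $\ell$ has finite support, $\Phi_\ell$ is in $\cN\cup\{0\}$. Since
$\PP_y(X_1=x)$ is the coefficient $[z^x]f(z)^y$,
\begin{equation}\label{e.link}
\Phi_{P\ell}(t)=\sum_x\ell(x)\,[z^x]\,\e^{tf(z)}=\e^{p_0t}\,T\Phi_\ell\,(t),
\end{equation}
where $T$ is the operator associated with $f-p_0$. By theorem~\ref{t.op} and
\eqref{e.ps}, $P\ell$ is in $\cM$. In general, let
$$
\ell^{[j]}(x)=\ell(x)\,\frac{j(j-1)\cdots(j-x+1)}{j^x}.
$$
The second factor is a multiplier sequence, with exponential generating
function $(1+t/j)^j$. Hence $\ell^{[j]}$ is in $\cM$. It has finite support, it
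lies between $0$ and $\ell$, and it converges to $\ell$. By dominated
convergence, $P\ell$ is the pointwise limit of $P\ell^{[j]}$, hence it is in
$\cM$.

If $P_k$ denotes the operator of generation $k$, the likelihood \eqref{e.lik} is
$$
P_1\big(\ell_1\,P_2(\ell_2\cdots P_n\ell_n)\big).
$$
Bounded multiplier sequences are preserved by products and by each $P_k$, and
part (1) follows.

For part (2), recall that $W$ has a continuous density on $]0,+\infty[$ under
$\PP_1$, see Athreya and Ney (1972, chapter I). The same holds for its
convolution powers $\omega_y$. Let $\kappa_\varepsilon$ be the centered
Gaussian density with variance $\varepsilon$. By part (1) for a Gaussian
measurement,
$$
y\mapsto\EE_y\big(\kappa_\varepsilon(w-X_n/(1+u)^n)\big)
$$
is in $\cM$. When $n\to\infty$ and then $\varepsilon\to0$, this converges to
$\omega_y(w)$ for every $y\ge0$. The proof of theorem~\ref{t.lik} is complete.

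\subsection{Remarks}\label{s.rem}

Let us check the list of measurements given after \eqref{e.lik}. With no
measurement, $\Phi_{\ell_k}(t)=\e^t$. For a binomial subsample with rate
$0<\rho\le1$ and measured value $j$, one has
$\Phi_{\ell_k}(t)=(\rho t)^j\e^{(1-\rho)t}/j!$, and $\rho=1$ is the exact
count. The sequences $\rho^x$ for $\rho>0$, and $ax+b$, are in $\cM$ by
\eqref{e.ps}, hence so is $(ax+b)^j\e^{-ax-b}/j!$. A Gaussian error gives
$C\rho^x\tau^{x^2}$ with $0<\tau\le1$, and $\tau^{x^2}$ is in $\cM$ by a
theorem of Laguerre, see Craven and Csordas (2004).

Multiplier sequences are log-concave, by Newton's inequalities. If $\ell$ is in
$\cM$ and $\ell(0)=0$, dividing \eqref{e.ps} by $t$ shows that $\ell(y)/y$ is
log-concave on $y\ge1$. So is $y\,d(y)$, whose successive ratios are
$1+1/(2y)$. Hence the posterior under Jeffreys' prior is log-concave as soon as
the data exclude $X_0=0$. The distributions of the process itself are much less
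regular: when $u$ is close to $1$, $\PP_1(X_3=x)$ is of order $1-u$ for $x=4$
and $x=6$, and of order $(1-u)^2$ for $x=5$.

For log-concave offspring distributions, the mere log-concavity of the
likelihood can be obtained from the total positivity of convolution powers, see
Karlin and Proschan (1960) and Karlin (1968, chapter 3). Real zeros are a finer
property. The uniform distribution on $\{1,2,3\}$ is log-concave, and it falls
in the negative case of theorem~\ref{t.three}.

\section{Gaussian approximations}\label{s.gauss}

\subsection{Proof of theorem \ref{t.gauss}}

We show that the posterior of $\Lambda$ is nearly Gaussian, and we apply
corollary~\ref{c.poisson} conditionally on $\Lambda$; that corollary only uses
\eqref{e.ps}. Here $K$ denotes universal constants.

Let $(\theta_i)$ list $N$ copies of $1$ and the numbers
$a_i\hat\lambda/(1+a_i\hat\lambda)$. The equation $L'(\hat\lambda)=0$ and the
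definitions of $I$ and $V$ read
$$
\hat\lambda=\gamma\hat\lambda+\sum_i\theta_i,\qquad I=\sum_i\theta_i^2,\qquad
V=\gamma\hat\lambda+\sum_i\theta_i(1-\theta_i).
$$
Hence $I$ and $V$ are nonnegative. For $s>-1$,
$$
\chi(s):=\log\frac{L(\hat\lambda(1+s))}{L(\hat\lambda)}
=\sum_i\big(\log(1+\theta_is)-\theta_is\big).
$$
Since $0\le\theta_i\le1$, the expansion of the logarithm gives
\begin{equation}\label{e.chi}
\big|\chi(s)+Is^2/2\big|\le\tfrac23I|s|^3\qquad\mbox{for}\ |s|\le\tfrac12.
\end{equation}
Thus $\chi(s)\le-Is^2/6$ for $|s|\le\frac12$ and, by concavity,
$\chi(s)\le-I|s|/12$ for $|s|\ge\frac12$.

The posterior density of $S=\Lambda/\hat\lambda-1$ is proportional to
$\rho(s)=(1+s)^{-1/2}\e^{\chi(s)}\mathbf1_{s>-1}$, which is integrable when
$I>0$. We may assume that $I\ge1$, since otherwise the bound is trivial. For
$|s|\le\frac12$,
$$
\big|\rho(s)-\e^{-Is^2/2}\big|\le K\,(|s|+I|s|^3)\,\e^{-Is^2/6},
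$$
and the integrals of both functions on $|s|>\frac12$ are at most
$K\e^{-I/24}$. Their distance in $L^1$ is therefore at most $K/I$, while
$\e^{-Is^2/2}$ has integral $\sqrt{2\pi/I}$. Hence the posterior of $S$ is
within $K/\sqrt I$ of $\G(0,1/I)$ in total variation.

Given the data and $S=s$, the distribution $\nu_s$ of $X_0$ is that of a sum of
independent variables, namely a Poisson variable with mean
$\gamma\hat\lambda(1+s)$ and Bernoulli variables with means
$\theta_i(1+s)/(1+\theta_is)$. Its mean and its variance are
\begin{align*}
A(s)&=\hat\lambda+Vs-s^2\sum_i\frac{\theta_i^2(1-\theta_i)}{1+\theta_is},\\
V(s)&=(1+s)\gamma\hat\lambda
+\sum_i\theta_i(1-\theta_i)\frac{1+s}{(1+\theta_is)^2}.
\end{align*}
For $|s|\le\frac12$, we have $|A(s)-\hat\lambda-Vs|\le2Is^2$, and $V(s)/V$ lies
between $1+s$ and $1/(1+s)$. The third absolute central moment of a Bernoulli
variable is at most its variance, and $\nu_s$ is a limit of finite Bernoulli
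sums with converging means and variances. The Berry-Esseen theorem thus gives
$\|\nu_s-\G(A(s),V(s))\|\le K/\sqrt V$. Comparing Gaussian distributions, we get
\begin{equation}\label{e.cond}
\big\|\nu_s-\G(\hat\lambda+Vs,V)\big\|
\le K\left(\frac{1+Is^2}{\sqrt V}+|s|\right).
\end{equation}
If $K\ge2$, this also holds for $|s|>\frac12$, with any choice of $\nu_s$ for
$s\le-1$.

The posterior $\mu$ is the mixture of the distributions $\nu_s$ under the
posterior of $S$. We replace the latter by $\G(0,1/I)$, at a cost
$K/\sqrt I$, and we integrate \eqref{e.cond}. The mixture of the distributions
$\G(\hat\lambda+Vs,V)$ is Gaussian with mean $\hat\lambda$ and variance
$V+V^2/I=\hat\lambda V/I$. This proves theorem~\ref{t.gauss}.

\subsection{Limit posteriors}

We prove part (1) of theorem~\ref{t.hidden}, along the lines of Piau (2008).
Let $b_n=x_m+\cdots+x_{n-1}$ and $u_n=(x_n-x_m)/b_n$. Then $u_n\to u$. Since
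$b_n\to\infty$, we have $x_n\to\infty$, hence $n=o(b_n)$. Given the data and
$U=v$, the distribution of $X_0$ is $\mu_m(v,x_m)$, which is continuous in $v$
on $]0,1[$. It remains to show that the posterior of $U$ converges to
$\delta_u$. Its density is proportional to
$$
Z(v)\,\pi_n(v)\,\big(v^{u_n}(1-v)^{1-u_n}\big)^{b_n},
$$
where $Z(v)$ is the normalizing constant of $\mu_m(v,x_m)$, a polynomial which
is positive on $]0,1[$. The function in parentheses converges uniformly to
$v^u(1-v)^{1-u}$, whose only maximum is at $u$, and
$1\le\pi_n(v)\sqrt{v(1-v)}\le2^{n/2}$. Hence the posterior mass outside a
neighborhood of $u$ is $O(2^{n/2}\e^{-\varepsilon b_n})$ for some
$\varepsilon>0$, and this tends to zero.

\subsection{Explicit variances}

To prove part (2) of theorem~\ref{t.hidden}, we estimate $\hat\lambda$ and $I$
for $\ell(y)=\PP_y(X_m=x)$. All constants now depend on $u$ only, and we may
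assume that $w$ is large. Let $M=1+u$, let $f(z)=(1-u)z+uz^2$ and let $f_m$ be
its $m$th iterate. Under $\PP_1$, the variable $X_m/M^m$ has mean $1$, second
moment $b=1+\sigma_m^2$, a third moment which is bounded in $m$, and
characteristic function $\varphi_m(\theta)=f_m(\e^{\ii\theta/M^m})$.

\begin{lemma}\label{l.local}
Uniformly in $m\ge1$, $x\ge1$ and $\lambda\ge1$,
$$
M^mL(\lambda)=\frac{\e^{-(w-\lambda)^2/(2b\lambda)}}{\sqrt{2\pi b\lambda}}
+O(1/\lambda).
$$
\end{lemma}

\begin{proof}[Proof of lemma \ref{l.local}]
We use the classical Fourier method, as in Dubuc and Seneta (1976). The number
$L(\lambda)$ is the probability that $X_m=x$ when $X_0$ is Poisson with mean
$\lambda$. Since $x\ne0$,
$$
M^mL(\lambda)=\frac1{2\pi}\int_{-\pi M^m}^{\pi M^m}\e^{-\ii\theta w}
\big(\e^{\lambda(\varphi_m(\theta)-1)}-\e^{-\lambda}\big)\,\dd\theta.
$$
We have $\varphi_m(\theta)-1=\ii\theta-b\theta^2/2+O(|\theta|^3)$. Hence, for a
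small fixed $\delta>0$ and $|\theta|\le\delta$,
$$
\e^{\lambda(\varphi_m(\theta)-1)}=\e^{\ii\lambda\theta-\lambda b\theta^2/2}
+O\big(\lambda|\theta|^3\e^{-\lambda\theta^2/4}\big),
$$
and this range contributes the Gaussian term, up to $O(1/\lambda)$.

Each $\varphi_j$ with $j\ge1$ has modulus less than $1$ on
$\delta\le|\theta|\le\pi M$, because $X_j$ takes both values $1$ and $2$. So
does the uniform limit of $\varphi_j$ on this set, because $W$ has a density.
Hence $|\varphi_j|\le\rho<1$ there, for every $j\ge1$. For $1\le k<m$ and
$\pi M^k\le|\theta|\le\pi M^{k+1}$,
$$
|\varphi_m(\theta)|=\big|f_k(\varphi_{m-k}(\theta/M^k))\big|\le f_k(\rho)\le\rho.
$$
The sequence $f_k(\rho)$ decreases to $0$ and its successive ratios converge to
$1-u$. Since $(1-u)M<1$, the series $\sum_kM^kf_k(\rho)$ converges. Thus, on
$\delta\le|\theta|\le\pi M^m$, the function $|\varphi_m|$ is at most $\rho$ and
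has a bounded integral. The integrand is at most
$\lambda|\varphi_m|\e^{-\lambda(1-\rho)}$ there, so this range contributes
$O(1/\lambda)$.
\end{proof}

Lemma~\ref{l.local} shows that, uniformly in $|a|\le2$,
$$
\log L(w+a\sqrt w)-\log L(w)=-\frac{a^2}{2b}+O(1/\sqrt w).
$$
By log-concavity, $\hat\lambda=w+\hat a\sqrt w$ with $|\hat a|\le1$. We compute
$\log L(\hat\lambda\pm\sqrt w)-\log L(\hat\lambda)$ from this formula, and also
from \eqref{e.chi} with $s=\pm\sqrt w/\hat\lambda$, using $I\le\hat\lambda$.
For both signs, this gives
$$
\frac{1\pm2\hat a}{2b}=\frac{Iw}{2\hat\lambda^2}+O(1/\sqrt w).
$$
Hence $\hat a=O(1/\sqrt w)$, and
$$
\hat\lambda=w+O(1),\quad I=\frac wb+O(\sqrt w),\quad
V=\frac{w\sigma_m^2}{b}+O(\sqrt w),\quad
\frac{\hat\lambda V}{I}=w\sigma_m^2+O(\sqrt w).
$$
Since $0<\sigma_1^2\le\sigma_m^2\le1$, the bound of theorem~\ref{t.gauss} is
$O(1/\sqrt w)$, and so is the distance from
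$\G(\hat\lambda,\hat\lambda V/I)$ to $\G(w,w\sigma_m^2)$. Part (2) follows.

\section{Nonreal zeros}\label{s.nonreal}

\subsection{Preliminaries}

Both negative results use the following standard compactness argument.

\begin{lemma}\label{l.vitali}
Let $Q_x$ be polynomials of degree at most $x$, positive on $]0,+\infty[$, such
that $x^{-1}\log Q_x$ converges pointwise on $]0,+\infty[$ to a differentiable
function $\psi$. Assume that $Q_x$ is in $\cN$ for infinitely many $x$. Then
$t\psi'(t)$ extends analytically to $\mathbb C\setminus\,]-\infty,0]$, and its
imaginary part is nonpositive on the lower half-plane.
\end{lemma}

\begin{proof}[Proof of lemma \ref{l.vitali}]
For these values of $x$,
$$
\frac{tQ_x'(t)}{xQ_x(t)}=\frac1x\sum_{i\le\deg Q_x}\frac{t}{t+r_i(Q_x)}.
$$
These functions are locally uniformly bounded on the slit plane, and their
imaginary parts have the required sign. Since $\log Q_x(t)$ is a convex
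function of $\log t$, they converge to $t\psi'(t)$ for $t>0$. Vitali's theorem
completes the proof.
\end{proof}

\subsection{Proof of theorem \ref{t.three}}

Let $h(z)=zf'(z)=p_1z+2p_2z^2+3p_3z^3$. If $p_3=0$, \eqref{e.class} holds with
$c=0$. Assume that $p_3>0$. The discriminant of $h'$ is $4(4p_2^2-9p_1p_3)$.

If it is nonnegative, let $z_0\le0$ be the largest zero of $h'$. Since $h$
increases on $[z_0,0]$, the number $c=-h(z_0)$ is nonnegative. The cubic $c+h$
has nonnegative coefficients and a double real zero, hence it is in $\cN$, and
\eqref{e.class} holds.

Assume now that the discriminant is negative, so that $p_1>0$. Let
$$
Q_x(t)=[z^x]\,\e^{xt(f(z)-p_0)}.
$$
By \eqref{e.link} and \eqref{e.ps}, if $y\mapsto\PP_y(X_1=x)$ is in $\cM$, then
$Q_x$ is in $\cN$. Suppose that this happens for infinitely many $x$.

For $t>0$, let $z>0$ solve $t\,h(z)=1$. The distribution with generating
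function $s\mapsto\e^{t(f(zs)-f(z))}$ has mean $1$ and finite variance, and it
charges $0$ and $1$. Its $x$th convolution power gives to $x$ the mass
$Q_x(t)z^x\e^{-xt(f(z)-p_0)}$, which is of order $1/\sqrt x$ by the local limit
theorem. Hence lemma~\ref{l.vitali} applies with
$\psi(t)=t(f(z)-p_0)-\log z$. Differentiating, we get
\begin{equation}\label{e.cont}
\psi'(1/h(z))=f(z)-p_0\qquad\mbox{for every}\ z>0,
\end{equation}
where $\psi'$ is analytic on the slit plane.

Let $a\pm\ii b$ be the zeros of $h'$, with $b>0$. For real $\xi$ and $\eta$,
$$
\operatorname{Im}h(a+\xi+\ii\eta)=3p_3\,\eta\,(3\xi^2-\eta^2+3b^2).
$$
This is positive on the strip $0<\eta<\sqrt3\,b$. Hence \eqref{e.cont} extends
to this strip by analytic continuation. Differentiating it at $\zeta=a+\ii b$
yields $f'(\zeta)=0$, hence $h(\zeta)=0$. This contradicts
$\operatorname{Im}h(\zeta)>0$, and theorem~\ref{t.three} is proved.

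\subsection{Jeffreys' prior}

It remains to prove part (3) of theorem~\ref{t.hidden}. As noted by Piau
(2008), the sum over $y$ of the weights \eqref{e.piau} is
$[z^x](1-4rz(1+z))^{-1/2}$. For $r=-\xi^2$, this is $(-2\xi)^x$ times the value
at $\xi$ of the Legendre polynomial of degree $x$. As a polynomial in $r$, it
therefore vanishes to order $\lceil x/2\rceil$ at $0$, and its other zeros are
the numbers $-\xi^2$ for the positive Legendre zeros $\xi$. This gives the
decomposition of $\mu_1(u,x)$ stated in the introduction.

For general $m$, the generating function of $\mu_m(u,x)$ is proportional to
$$
Q_x(t)=\sum_{y\le x}d(y)\,t^y\,[z^x]f_m(z)^y,\qquad f(z)=(1-u)z+uz^2.
$$
For $t>0$, define positive numbers $z_j$ by $z_0=1/t$ and $f(z_j)=z_{j-1}$.
Then $z\mapsto tf_m(z_mz)$ is the generating function of a bounded positive
step which charges $1$. The random walk with these steps visits $x$ with
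probability $z_m^x\sum_yt^y[z^x]f_m(z)^y$, and this has a positive limit by the
renewal theorem. Since $1/(2y+1)\le d(y)\le1$, we see that
$x^{-1}\log Q_x(t)$ converges to $\psi(t)=-\log z_m$.

Let $\zeta_j=f'(z_j)/(1-u)$. The chain rule gives
$$
t\psi'(t)=\prod_{j=1}^m\frac{f(z_j)}{z_jf'(z_j)}
=\prod_{j=1}^m\frac{1+1/\zeta_j}{2},
$$
and the identity $f'(z)^2=(1-u)^2+4uf(z)$ gives
$$
\zeta_1=\sqrt{1+\frac{4u}{(1-u)^2\,t}},\qquad
\zeta_{j+1}=\sqrt{1+\frac{2(\zeta_j-1)}{1-u}}.
$$
With principal square roots, these formulas continue $t\psi'(t)$ to the slit
plane. When $t$ describes the lower half-plane, $\zeta_1$ describes the open
first quadrant and every $\zeta_j$ stays in this quadrant. The argument of
$t\psi'(t)$ is then $-(A_1+\cdots+A_m)$, where
$$
0<A_j<\frac\pi2,\qquad
\tan A_j=\frac{\operatorname{Im}\zeta_j}{|\zeta_j|^2+\operatorname{Re}\zeta_j}.
$$
The sum $A_1+\cdots+A_m$ is continuous, and it tends to $0$ when $t\to1$. If it
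exceeds $\pi$ somewhere, it takes a value in $]\pi,2\pi[$, and $t\psi'(t)$ has
a positive imaginary part at that point. By lemma~\ref{l.vitali}, $Q_x$ is then
in $\cN$ for finitely many $x$ only. Thus it suffices to find, for every small
$u$, a point where $A_1+\cdots+A_5>\pi$.

Choose $\zeta_1=\varepsilon^2+\ii\varepsilon$, and let $\varepsilon$ and $u$
tend to $0$. Then $A_1\to\pi/2$, $\zeta_2\to\ii$ and $A_2\to\pi/4$. The limits
of the next three terms follow from the recursion
$\zeta_{j+1}=\sqrt{2\zeta_j-1}$. To three decimal places, they are
$$
\begin{array}{c|ccc}
j&3&4&5\\\hline
\zeta_j&0.786+1.272\,\ii&1.261+1.009\,\ii&1.423+0.709\,\ii\\
\tan A_j&0.421&0.261&0.179
\end{array}
$$
These tangents exceed $2/5$, $1/4$ and $1/6$ respectively, and
$$
(5+2\ii)(4+\ii)(6+\ii)=95+96\,\ii.
$$
Hence the limit of $A_3+A_4+A_5$ exceeds $\pi/4$, and the limit of
$A_1+\cdots+A_5$ exceeds $\pi$. This completes the proof of
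theorem~\ref{t.hidden}.

We do not know the exact set of pairs $(m,u)$ for which every $\mu_m(u,x)$ is
the distribution of a sum of independent Bernoulli variables. Nor do we know
the exact analogue of theorem~\ref{t.three} for four children or more.

\end{document}
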